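\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Points}{\mathcal{C}}
\newcommand{\Colors}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Probabilistic Fair Clustering for the True Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In probabilistic fair clustering, each point has a hidden color drawn from a known distribution. Existing algorithms balance the \emph{expected} colors of each cluster, and their output can be unfair for the true colors with probability close to one. We require instead that, with high probability, the true colors satisfy every proportion bound exactly. Suppose the colors are independent, the lower bounds are positive, and no color is predicted with confidence above $1-\eta$. We give polynomial-time constant-factor approximations for $k$-median and $k$-means, and an $O(\log n)$-approximation for $k$-center. The algorithm handles any number of colors and needs no assumption on cluster sizes. Its output has failure probability at most $\delta$, and its cost is compared with the best clustering of failure probability $(\delta/km)^K$, where $m$ is the number of colors and $K=O(\eta^{-1}\log(e/\eta))$. This exponent is optimal up to a constant factor: for small $\eta$, reducing it by a constant factor makes $k$-median NP-hard to approximate within $n^{1-\epsilon}$.
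\end{abstract}

\section{Introduction}
A clustering is commonly called fair if the share of each demographic group, or \emph{color}, in each cluster lies between given bounds~\cite{chier,bera,bercea}. Group membership is often unavailable and has to be predicted. Esmaeili, Brubach, Tsepenekas and Dickerson~\cite{pfc} model this by giving each point a distribution over colors, and they impose the bounds on expected color counts. For two colors they obtain a constant-factor approximation with a small additive violation. For more colors they relax the bounds by factors $1\pm\epsilon$, assume that every optimal cluster has $n^{\Omega(1)}$ points, and use time $2^k\,\mathrm{poly}(n)$. They leave open the removal of this large cluster assumption and the treatment of points with several colors.

The people in a cluster are affected by its true composition. As Duppala et al.~\cite{robust} point out, a guarantee in expectation says little about that composition. This is so even for independent colors and very large clusters. An optimizer tends to make constraints tight, and a constraint that is tight in expectation fails about half of the time.

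We therefore ask for a clustering whose true colors satisfy all the bounds with probability at least $1-\delta$. A cluster of size $s$ must then keep its expected proportions roughly $\sqrt{\log(1/\delta)/s}$ inside the bounds, which is a nonconvex condition. Tightening the bounds uniformly and imposing a minimum cluster size does not capture it, because an optimal solution can contain both a small, well-balanced cluster and a huge cluster that is very close to a bound.

\medskip\noindent\textbf{Outline \& Contributions.}
After reviewing related work (\S\ref{sec:rw}), we define the problem (\S\ref{sec:pre}). There we also observe that exact fairness in expectation is inapproximable, already for two colors. Our main result (\S\ref{sec:alg}) is a constant-factor approximation that achieves exact fairness for the true colors with high probability. It works for any number of colors and any cluster sizes, and it extends to points with several colors. Its main ingredient is a rounding theorem for constraints that become weaker as a cluster grows.

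The guarantee is bicriteria in one respect: the benchmark has a polynomially smaller failure probability than the output. We prove that this loss is necessary, and that the degree of our polynomial is optimal up to a constant factor (\S\ref{sec:lb}). Supporting proofs are in Appendix~\ref{app}.

\section{Related Work}\label{sec:rw}
Fair clustering with known colors goes back to Chierichetti et al.~\cite{chier}. For general proportion bounds, Bera et al.~\cite{bera} and Bercea et al.~\cite{bercea} give constant-factor approximations with additive violations. Less is known without violations. Dai, Makarychev and Vakilian~\cite{dmv} give an $O(\log k)$-approximation for $k$-median in time $n^{O(m)}$, and Vakilian~\cite{vak} obtains the same ratio in polynomial time for pairwise ratio constraints. With overlapping groups, exact fairness is hard to approximate within $n^{1-\epsilon}$~\cite{pairwise}. Our algorithm requires uncertain colors and does not improve these results for known colors.

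For uncertain colors, the closest work is~\cite{pfc}. Duppala et al.~\cite{robust} study $k$-center under a bounded number of adversarial label errors. Mehrotra and Vishnoi~\cite{mv} give high-probability guarantees for fair ranking with noisy attributes. We know of no earlier approximation algorithm for the clustering problem defined below.

Several of our tools are standard. Choosing centers without regard to color, and rounding the final assignment iteratively, follow~\cite{bera}; the rounding argument goes back to Beck and Fiala~\cite{bf}. We identify unusually long connections by the filtering of Lin and Vitter~\cite{lv}. Linearizing a tail constraint through exponential moments is in the spirit of effective bandwidths~\cite{krt}. Gathering a constant fraction of a required cluster size is familiar from facility location with lower bounds~\cite{gmm,km}, where the required size is fixed in advance. Here a single point can be spread fractionally over clusters of many sizes, and each fractional cluster must keep its composition when it is moved.

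\section{Preliminaries and Problem Definition}\label{sec:pre}
We are given a set $\Points$ of $n$ points in a metric space with distance $d$. Points may coincide. A clustering consists of at most $k$ centers $S\subseteq\Points$ and an assignment $\phi:\Points\to S$. Its cost is
\[
\Big(\sum_{j\in\Points}d(j,\phi(j))^z\Big)^{1/z}.
\]
The values $z=1,2,\infty$ give $k$-median, $k$-means and $k$-center.

There is a set $\Colors$ of $m$ colors with bounds $0<l_h\le u_h<1$, as in~\cite{pfc}. Point $j$ has color $h$ with probability $p_j^h$, where $\sum_h p_j^h=1$.

\subsection{Fairness in Expectation}
The model of~\cite{pfc} requires $l_h|A|\le\sum_{j\in A}p_j^h\le u_h|A|$ for every cluster $A$ and color $h$. Some violation of these constraints is computationally unavoidable.

\begin{proposition}\label{prop:exp}
For fixed $z\in[1,\infty)$ and $\epsilon>0$, clustering with exact fairness in expectation is NP-hard to approximate within $n^{(1-\epsilon)/z}$. This holds with two colors and all probabilities in $[1/4,3/4]$.
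\end{proposition}

\subsection{Fairness with High Probability}
A clustering is \emph{$\delta$-safe} if, with probability at least $1-\delta$,
\[
l_h|A|\ \le\ \#\{j\in A: j\text{ has color }h\}\ \le\ u_h|A|
\qquad\text{for all clusters }A\text{ and colors }h.
\]
Let $\OPT(\delta)$ be the least cost of a $\delta$-safe clustering. We work under the following assumption.

\begin{assumption}\label{ass}
The colors of different points are independent, and $p_j^h\le1-\eta$ for all $j,h$, where $\eta\in(0,1)$.
\end{assumption}
Probabilities may be zero or arbitrarily small. The assumption only excludes predictions that are nearly certain. Throughout, we write
\[
\kappa=\frac{\ln(e/\eta)}{\eta}\ \ge 1 .
\]

Each color $h$ gives two \emph{tests}. The lower test $t$ has $c_t=l_h$ and $g_{tj}=p_j^h-l_h$. The upper test $t$ has $c_t=u_h$ and $g_{tj}=u_h-p_j^h$. A set of points \emph{fails} a test if its true colors violate the corresponding bound. For $x\in\mathbb{R}_{\ge0}^{\Points}$, define its \emph{mass}, \emph{margin} and \emph{variance} by
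\[
|x|=\sum_jx_j,\qquad G_t(x)=\sum_jg_{tj}x_j,\qquad V_t(x)=\sum_jp_j^h(1-p_j^h)x_j .
\]
We identify a set with its indicator vector.

If $Y$ is a centered sum of independent Bernoulli variables with variance $V$, then
\begin{equation}\label{eq:mgf}
e^{\tau^2V/4}\le\E\, e^{\tau Y}\le e^{\tau^2V}\qquad(|\tau|\le1).
\end{equation}
This follows term by term from $1+y+y^2/3\le e^y\le1+y+y^2$ for $|y|\le1$, together with $1+y\ge e^{3y/4}$ for $0\le y\le1/12$.

\section{Approximation Algorithms and Theoretical Guarantees}
\subsection{Algorithm for Any Number of Colors}\label{sec:alg}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumption~\ref{ass} holds. Let $z\in[1,\infty)$, $\delta\in(0,1/2]$ and $\beta\in(0,1/20]$, and put
\[
K=C\kappa(1+\beta\kappa),\qquad \delta_0=\Big(\frac{\delta}{km}\Big)^{K}.
\]
Suppose a $\delta_0$-safe clustering exists. Given an $\alpha$-approximate color-blind clustering, we can compute in polynomial time a $\delta$-safe clustering of cost at most
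\[
(\alpha+2)\Big(1+5z+\big(\tfrac{5}{2\beta}\big)^{1/z}\Big)\OPT(\delta_0).
\]
\end{theorem}

For $k$-median and $k$-means, $\alpha$ can be taken to be a constant~\cite{byrka}. The choice $\beta=1/(20\kappa)$ gives $K=O(\kappa)$ and ratio $O(\kappa^{1/z})$. The choice $\beta=1/20$ gives $K=O(\kappa^2)$ and an absolute constant ratio. None of these quantities depends on $n$, $k$, $m$, $\delta$ or the proportion bounds.

For $k$-center, take $z=\lceil\log_2n\rceil$. The $\ell_z$ and $\ell_\infty$ costs are then within a factor $2$ of each other, so the algorithm of~\cite{gonz} gives $\alpha=4$. For fixed $\eta$ the ratio is $O(\log n)$.

We prove the theorem with $C=3\cdot10^7$, which we have not tried to optimize. Put
\[
\lambda=\ln(1/\delta_0)=K\ln(km/\delta),\qquad \Lambda=\frac{\lambda}{96\kappa},\qquad
\theta_t(s)=\min\Big\{\frac12,\sqrt{\frac{\lambda}{8c_ts}}\Big\}\quad(s>0).
\]
Note that $\lambda\ge C\kappa\ln2$, that $\theta_t(s)$ is nonincreasing in $s$, and that $s\theta_t(s)$ is nondecreasing.

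\subsubsection{Step 1, Color-Blind Centers}
Let $S$ be the centers of the color-blind solution. For every outcome of the colors, a union of fair clusters is fair. The argument of~\cite{bera} therefore applies.

\begin{lemma}\label{lem:centers}
There is a $\delta_0$-safe assignment to $S$ of cost at most $(\alpha+2)\OPT(\delta_0)$.
\end{lemma}

\subsubsection{Step 2, A Linear Program with Cluster Sizes}
A safe cluster of known size satisfies two linear inequalities for each test.

\begin{lemma}\label{lem:margin}
Let $A$ be a set of $s\ge1$ points that fails each test with probability at most $e^{-\lambda}$. Then, for every test $t$,
\[
G_t(A)\ge\frac{\theta_t(s)}{8}V_t(A)\qquad\text{and}\qquad G_t(A)\ge\frac{\Lambda}{\theta_t(s)} .
\]
\end{lemma}

A \emph{piece} is a pair $q=(i_q,s_q)\in S\times\{1,\dots,n\}$. It represents a cluster with center $i_q$ and \emph{nominal size} $s_q$, and it has a vector of variables $x_q=(x_{qj})_{j\in\Points}$. We solve the following LP.\footnote{The coefficients on the right of \eqref{lp:var} and \eqref{lp:abs} may be rounded down to rationals within a factor $2$. This preserves feasibility and affects only $C$.}
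\begin{subequations}
\begin{align}
\min\ &\sum_{q,j}d(i_q,j)^z\,x_{qj}\notag\\
\text{s.t. }\ &\sum_qx_{qj}=1&&\forall j,\label{lp:one}\\
&0\le x_{qj}\le|x_q|/s_q&&\forall q,j,\label{lp:spread}\\
&G_t(x_q)\ge\frac{\theta_t(s_q)}8\,V_t(x_q)&&\forall q,t,\label{lp:var}\\
&G_t(x_q)\ge\frac{\Lambda}{s_q\theta_t(s_q)}\,|x_q|&&\forall q,t.\label{lp:abs}
\end{align}
\end{subequations}
Write the optimal value as $D^z$. Representing each cluster of Lemma~\ref{lem:centers} by the piece with its center and size gives a feasible solution, by Lemma~\ref{lem:margin}. Hence
\begin{equation}\label{eq:D}
D\le(\alpha+2)\OPT(\delta_0).
\end{equation}

\subsubsection{Step 3, Redistributing the Pieces}
The mass of a piece can be far below its nominal size. Its margin is then too thin unless it ends up in a sufficiently large cluster. The next theorem arranges this for all but a small fraction of each cluster. It moves only scalar multiples of pieces, so it preserves every homogeneous linear constraint on them.

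\begin{theorem}\label{thm:move}
Let $x$ satisfy \eqref{lp:one} and \eqref{lp:spread} and have objective value $D^z$. Let $\beta\in(0,1/20]$. In polynomial time we can find $f_{qi}\ge0$ with $\sum_{i\in S}f_{qi}=1$ such that the fractional clusters $X_i=\sum_qf_{qi}x_q$ satisfy:
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{q:\ s_q>25|X_i|}f_{qi}|x_q|\le7\beta|X_i|$ for every $i\in S$;
\item[(b)] $\displaystyle\Big(\sum_{i,j}d(i,j)^zX_{ij}\Big)^{1/z}\le\Big(1+5z+\big(\tfrac5{2\beta}\big)^{1/z}\Big)D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Ignore pieces of mass zero. Form the bipartite graph between pieces and points that has an edge $e=(q,j)$ of weight $x_e=x_{qj}$ and length $d_e=d(i_q,j)$ whenever $x_{qj}>0$. Put
\[
R_j=\Big(\frac1\beta\sum_qx_{qj}\,d(i_q,j)^z\Big)^{1/z},\qquad\text{so that}\qquad\sum_jR_j^z=D^z/\beta .
\]
An edge $e$ at $j$ is \emph{far} if $d_e>R_j$ and \emph{near} otherwise. By Markov's inequality, the far edges at each point weigh at most $\beta$.

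\medskip\noindent\emph{A random walk on the edges.}
We make each edge either a \emph{root} or a pointer to a set of other edges. A walk at a non-root edge moves to an edge of that set, chosen with probability proportional to weight. A walk at a root stops.

Each far edge points to the near edges at its own point. Call an edge \emph{free} while it is neither a root nor a pointer, so that initially the free edges are the near edges. As long as a free edge exists, apply the first of the following rules that is applicable.
\begin{enumerate}
\item If the free edges at a piece $q$ have total weight in $(0,|x_q|/5]$, make them point to the edges at $q$ that are not free.
\item If the free edges at a point $j$ have total weight in $(0,1/5]$, make them point to the near edges at $j$ that are not free.
\item Among the pieces with a free edge, take $q$ with the largest $s_q$. Let $J$ be the set of points joined to $q$ by free edges. Make \emph{all} free edges at points of $J$ roots, with destination $i_q$.
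\end{enumerate}
When Rule 3 is applied, the free edges at $q$ weigh more than $|x_q|/5$. By \eqref{lp:spread}, $|J|>s_q/5$. Since Rule 2 is not applicable, each point of $J$ has free weight above $1/5$. Therefore
\begin{equation}\label{eq:roots}
\text{the roots created by this application weigh more than }s_q/25 .
\end{equation}
Also, each $j\in J$ is within distance $R_j$ of the destination $i_q$, because $(q,j)$ is near.

Let $P$ be the transition matrix of the walk, with zero rows at the roots. Rule 1 is applied at most once per piece, and Rule 2 at most once per point. In Rule 2 the target edges weigh at least $4/5-\beta\ge3/4$. Adding the contributions of Rule 1, Rule 2 and the far edges, we get for every edge $e'$
\begin{equation}\label{eq:contract}
\sum_ex_eP(e,e')\le\Big(\frac14+\frac4{15}+\frac\beta{1-\beta}\Big)x_{e'}\le\frac35\,x_{e'} .
\end{equation}
Start walks of total mass $x_e$ at every edge $e$. By \eqref{eq:contract}, the mass arriving at $e$ at time $r$ is at most $(3/5)^rx_e$. Thus every walk stops with probability one, and the total traffic through $e$ is at most $\frac52x_e$.

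Define $f_{qi}|x_q|$ to be the mass of the walks that start at an edge of $q$ and stop at a root with destination $i$. These numbers are obtained by solving a linear system. The total mass that stops with destination $i$ is $|X_i|$, which is at least the weight of the roots with that destination.

\medskip\noindent\emph{Proof of (a).}
Consider a walk that starts at an edge $e$ of $q'$, visits no far edge, and has destination $i$. Each of its steps leads to an edge that ceased to be free earlier. So $e$ was free just before the application of Rule 3 that created the final root. If that application chose $q$, then $s_{q'}\le s_q<25|X_i|$ by \eqref{eq:roots}. Hence only walks that visit a far edge contribute to the sum in (a).

Every such walk takes a step from a far edge to a near edge. The traffic through the far edges at a point is at most $\frac52\beta$. These steps therefore deliver at most $\frac52\cdot\frac{\beta}{1-\beta}x_e$ to each edge $e$. Applying \eqref{eq:contract} to the continuations of these walks, the mass of them that stops at a root $e$ is at most
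\[
\frac{25}4\cdot\frac\beta{1-\beta}\,x_e\le7\beta x_e .
\]
Summing over the roots with destination $i$ proves (a).

\medskip\noindent\emph{Proof of (b).}
Let $e_0,\dots,e_\ell$ be a walk that starts at piece $q$, ends at a root at point $j$, and has destination $i$. Consecutive edges share a piece or a point, so
\[
d(i_q,i)\le2\sum_{r=0}^{\ell}d_{e_r}+R_j .
\]
Minkowski's inequality over the walks, together with the bounds on traffic, gives
\[
\Big(\sum_{q,i}f_{qi}|x_q|\,d(i_q,i)^z\Big)^{1/z}
\le2\sum_{r\ge0}\Big(\frac35\Big)^{r/z}D+\Big(\frac52\sum_jR_j^z\Big)^{1/z}
\le\Big(5z+\big(\tfrac5{2\beta}\big)^{1/z}\Big)D .
\]
Here we used $(3/5)^{1/z}\le1-2/(5z)$. Finally, apply Minkowski's inequality to $d(i,j)\le d(i_q,j)+d(i_q,i)$ with weights $f_{qi}x_{qj}$. This adds $D$ and proves (b).
\end{proof}

\subsubsection{Step 4, Rounding the Assignment}
\begin{lemma}\label{lem:round}
In polynomial time, the fractional clusters $X_i$ can be rounded to a partition $(A_i)_{i\in S}$ of no larger cost, with $A_i$ contained in the support of $X_i$, such that for all $i$ and $t$,
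\[
G_t(A_i)\ge G_t(X_i)-12\qquad\text{and}\qquad V_t(A_i)\le V_t(X_i)+6 .
\]
\end{lemma}
The algorithm returns this partition. The rounding errors cause no violation because the margins absorb them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cost bound follows from \eqref{eq:D}, Theorem~\ref{thm:move}(b) and Lemma~\ref{lem:round}. To prove safety, fix a test $t$ and a center $i$ with $N=|X_i|>0$. Write $G=G_t(X_i)$, $V=V_t(X_i)$ and $\theta=\theta_t(25N)$. Split $X_i=X'+X''$, where $X'$ comes from the pieces with $s_q\le25N$. By Theorem~\ref{thm:move}(a), $|X''|\le7\beta N$ and $|X'|\ge N/2$. Both parts have nonnegative margin.

The pieces in $X'$ satisfy $\theta_t(s_q)\ge\theta$ and $s_q\theta_t(s_q)\le25N\theta$. So \eqref{lp:var} and \eqref{lp:abs} give
\begin{equation}\label{eq:G}
V_t(X')\le\frac{8G_t(X')}\theta,\qquad \theta G\ge\frac{\Lambda|X'|}{25N}\ge\frac{\lambda}{4800\kappa}.
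\end{equation}
The variance of $X''$ is at most its expected color count, which is at most $c_t|X''|+G_t(X'')$. By the definition of $\theta$ and by \eqref{eq:G},
\[
c_t|X''|\le7\beta c_tN\le\frac{7\beta\lambda}{200\,\theta^2}\le\frac{168\beta\kappa G}\theta .
\]
Hence $V\le(8+168\beta\kappa)G/\theta$.

Inequality \eqref{eq:G} also gives $G\ge24$. With $B=168(1+\beta\kappa)$, Lemma~\ref{lem:round} now yields $G_t(A_i)\ge G/2$ and $V_t(A_i)\le BG/\theta$. The set $A_i$ fails $t$ exactly when its color count deviates from its mean by more than $G_t(A_i)$ in the relevant direction. By \eqref{eq:mgf} with $\tau=\theta/(4B)$, this has probability at most
\[
\exp\Big(-\frac{\tau G}2+\frac{\tau^2BG}\theta\Big)=\exp\Big(-\frac{\theta G}{16B}\Big)
\le\exp\Big(-\frac{\lambda}{1.3\cdot10^7\,\kappa(1+\beta\kappa)}\Big)
\le\Big(\frac\delta{km}\Big)^2\le\frac\delta{2km}.
\]
A union bound over at most $k$ clusters and $2m$ tests completes the proof.
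\end{proof}

\noindent\textbf{Points with several colors.}
Suppose a point can have up to $\Delta$ colors, arbitrarily correlated with each other, while different points remain independent. The identity $\sum_hp_j^h=1$ is used only in Lemma~\ref{lem:round}, whose errors become $12\Delta$ and $6\Delta$. Replacing $K$ by $\Delta K$ gives $G\ge24\Delta$ in the proof above, so Theorem~\ref{thm:main} holds with the same ratio.

\medskip\noindent\textbf{The large cluster setting.}
Suppose a clustering is fair in expectation and all its clusters have size at least $3\ln(2km/\delta_0)/(\epsilon^2\min_hl_h)$, where $0<\epsilon<1$. By Chernoff bounds it is $\delta_0$-safe for the bounds $(1-\epsilon)l_h$ and $(1+\epsilon)u_h$. (Our proofs do not use $u_h<1$.) Under Assumption~\ref{ass}, our algorithm therefore covers the multi-color setting of~\cite{pfc}. Its constant is larger, but it runs in polynomial time and its guarantee concerns the true colors.

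\subsection{A Matching Lower Bound on the Exponent}\label{sec:lb}
Theorem~\ref{thm:main} achieves $K=O(\kappa)$. The next theorem shows that this is optimal up to a constant factor. In particular, we cannot take $\delta_0=\delta$, and no fixed $K$ works for all $\eta$.

\begin{theorem}\label{thm:lb}
Fix a rational $\eta\in(0,1/30]$, and fix $z\in[1,\infty)$, $\epsilon>0$ and $0<K\le\kappa/50$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does the following. Given $\delta$ and an instance that satisfies Assumption~\ref{ass} and has a $(\delta/km)^K$-safe clustering, it returns a $\delta$-safe clustering of cost at most $n^{(1-\epsilon)/z}\,\OPT\big((\delta/km)^K\big)$.
\end{theorem}

We reduce from Label Cover. An instance is a bipartite graph $(U,W,E)$ with disjoint alphabets $\Sigma_U,\Sigma_W$ and a map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge. A labeling $\sigma$ satisfies $e=(v,w)$ if $\pi_e(\sigma(v))=\sigma(w)$. By the PCP theorem and parallel repetition~\cite{almss,raz}, for every $\gamma\in(0,1/2)$ it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges. This holds with $T:=|\Sigma_U|+|\Sigma_W|\le\gamma^{-O(1)}$.

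\begin{proof}
Fix $\gamma$ so that $\gamma\ln(8T^2)<\eta$. Put $\xi=1/(2T^2)$ and $\tau=1/(32T^3)$.

\medskip\noindent\emph{Sites, blocks and rules.}
There is one \emph{site} for each of the $T$ labels, and one further location $o$. Distinct locations are at distance $1$, and $k=T$. At $o$ we place disjoint \emph{blocks} of points, each with a set of allowed sites:
\begin{itemize}
\item for each $v\in U$, a block $B_v$ with allowed sites $\Sigma_U$;
\item for each $w\in W$, a collection of $|\Sigma_W|-1$ blocks with allowed sites $\Sigma_W$;
\item for each $e\in E$ and $a\in\Sigma_U$, a block $B_{e,a}$ with allowed sites $\{a,\pi_e(a)\}$.
\end{itemize}
A \emph{rule} is a set of blocks together with a capacity $\mathrm{cap}(i)\in\{0,1\}$ for each site $i$. Each block forms a rule by itself, with capacity $1$ exactly at its allowed sites. Each edge $e=(v,w)$ gives a rule with capacity $1$ everywhere. It consists of $B_v$, the blocks $B_{e,a}$ and the blocks of $w$, which is $T$ blocks in total.

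\medskip\noindent\emph{Points and colors.}
There is a color for each rule, a color for each $v\in U$, and two filler colors, for a total of $m$ colors. Choose an even $b=O(\log m)$ such that
\[
b\ge12,\qquad Tm\le e^{\eta b},\qquad 2Tm\le\eta^{-b/20},\qquad r:=\lfloor\eta b/\ln(4/\xi)\rfloor\ge1 .
\]
Let $Q=\lceil b\ln(1/\eta)/\tau^2\rceil$. Each block has $n_0=4mQ$ points. For each $v\in U$ we also place $Tb-b/2$ \emph{tokens} at $o$. Each site holds $M\ge n_0$ \emph{anchors}, where $M$ is chosen below. The nonzero probabilities and the upper bounds are as follows.
\begin{itemize}
\item \emph{The color of a rule.} A point in a block of the rule has it with probability $Q/n_0$. An anchor at $i$ has it with probability $(2-\mathrm{cap}(i))Q/M$. The upper bound is $(2+2\tau)Q/M$.
\item \emph{The color of $v$.} A token of $v$ has it with probability $1-\eta$. A point of $B_v$ has it with probability $\eta b/n_0$. The upper bound is $b/M$.
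\item \emph{The fillers.} They share each point's remaining probability equally. Their upper bound is $3/4$.
\end{itemize}
Every lower bound is $1/n$, which says that the color must appear in each cluster. For points other than tokens, the non-filler probabilities sum to at most $1/2$, so Assumption~\ref{ass} holds. Take a rational $\delta$ with $e^{-4\eta b}\le\delta<e^{-3\eta b}$; in particular $\delta<1/2$. Since $K\le\ln(1/\eta)/(25\eta)$,
\begin{equation}\label{eq:bench}
(\delta/km)^K\ge e^{-5\eta bK}\ge\eta^{b/5}.
\end{equation}
Let $F$ be the number of points at $o$, so that $n=TM+F$, and let $\rho=\tau/(8b)$. Choose $M$ polynomially large so that $n^{1-\epsilon}F<\rho M$ and $F<\rho M$.

\medskip\noindent\emph{Completeness.}
Let $\sigma$ satisfy every edge. Open a center at each site and keep the anchors there. Send $B_v$ to $\sigma(v)$. Send the blocks of $w$ to the distinct sites of $\Sigma_W\setminus\{\sigma(w)\}$. For $e=(v,w)$, send $B_{e,\sigma(v)}$ to $\sigma(w)$ and every other $B_{e,a}$ to $a$. All rules are respected. Send $b/2$ tokens of $v$ to $\sigma(v)$, and $b$ of them to each other site. The cost is $F^{1/z}$.

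Each cluster fails each test with probability at most $\eta^{b/4}$, as we now check.
\begin{itemize}
\item The count of a rule color has mean in $[Q,2Q]$, and its upper threshold is at least $(1+\tau)2Q$. The two failure probabilities are at most $e^{-Q}$ and $e^{-2Q\tau^2/3}$.
\item For a filler they are at most $(3/4)^M$ and $e^{-M/8}$.
\item The color of $v$ is absent with probability at most $\eta^{b/2}$. Its count can exceed $b$ only at $\sigma(v)$, and only if more than $b/2$ points of $B_v$ have it. That has probability at most $(2e\eta)^{b/2}\le\eta^{b/4}$.
\end{itemize}
The total failure probability is at most $2Tm\,\eta^{b/4}\le\eta^{b/5}$. By \eqref{eq:bench}, the supposed algorithm returns a $\delta$-safe clustering of cost less than $(\rho M)^{1/z}$.

\medskip\noindent\emph{Soundness.}
We decode any $\delta$-safe clustering of cost less than $(\rho M)^{1/z}$. It has exactly one center at each site. Each cluster contains at least $(1-\rho)M$ anchors of its own site and has size at most $(1+2\rho)M$. Call the fraction of a block that is sent to a site its \emph{load} there.

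\emph{Claim 1: the total load of a rule at site $i$ is at most $\mathrm{cap}(i)+4\tau$.}
Otherwise the count of its color at $i$ has mean at least $(2+4\tau-2\rho)Q$. The upper threshold is at most $(2+2\tau+6\rho)Q\le3Q$, so the mean exceeds it by some $g\ge\tau Q$. By Chebyshev's inequality, the test is passed with probability at most $(3Q+g)/g^2\le4/(\tau^2Q)\le1/3$. This contradicts $\delta$-safety.

Let $L_v$ be the set of sites of $\Sigma_U$ at which $B_v$ has load at least $\xi$.

\emph{Claim 2: $|L_v|<1/\gamma$.}
Each cluster's upper threshold for the color of $v$ is less than $b+1$. Any set of at most $b+1$ tokens of $v$ all have that color with probability at least $(1-\eta)^{b+1}\ge e^{-2\eta b}>\delta$. So no cluster has more than $b$ of these tokens, and the shortfalls from $b$ sum to $b/2$ over the clusters.

For $i\in L_v$, choose $r$ disjoint groups, each of at least $\xi n_0/(2r)$ points, among the points of $B_v$ sent to $i$. The expected count of the color of $v$ in each group is at least $\xi/2$, so the color appears there with probability at least $\xi/4$. If the shortfall at $i$ were less than $r$, the upper test would fail with probability at least
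\[
e^{-2\eta b}(\xi/4)^r\ge e^{-3\eta b}>\delta .
\]
So every site of $L_v$ has shortfall at least $r$, and $|L_v|\le b/(2r)\le\ln(8T^2)/\eta<1/\gamma$.

For each $w\in W$, choose $\sigma(w)\in\Sigma_W$ at which the blocks of $w$ have total load at most $1-1/T$. Such a site exists by averaging.

\emph{Claim 3: for each edge $e=(v,w)$, some $a\in L_v$ has $\pi_e(a)=\sigma(w)$.}
The rule of $e$ has total load $T$. By Claim 1, its load at every site is at least $1-4\tau T$, and blocks not allowed at that site contribute at most $4\tau T$ of it. So the allowed blocks contribute at least $1-8\tau T$. At $\sigma(w)$, this forces some $B_{e,a}$ with $\pi_e(a)=\sigma(w)$ to have load at least $1/T^2-8\tau$. The only blocks of the rule allowed at $a$ are $B_{e,a}$ and $B_v$. Hence the load of $B_v$ at $a$ is at least
\[
(1-8\tau T)-(1-1/T^2+8\tau)\ge1/T^2-16\tau T=\xi .
\]

By Claims 2 and 3, giving each $v$ its best label in $L_v$ satisfies more than a $\gamma$ fraction of the edges. We can compute this labeling from the algorithm's output and check its value in polynomial time. This distinguishes the two cases of Label Cover.
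\end{proof}

\section{Conclusions \& Future Research}
When color predictions are independent and bounded away from certainty, the true colors can be made to satisfy all proportion bounds with high probability, at a constant-factor loss in $k$-median or $k$-means cost. The loss in the exponent of the failure probability is $\Theta(\eta^{-1}\log(1/\eta))$ as $\eta\to0$.

Three questions remain open. Our ratio for $k$-center is logarithmic, and we do not know whether a constant is possible. Our lower bound uses many colors, so a smaller exponent may be achievable for a fixed number of colors. Finally, our results do not settle whether exact fair $k$-median with a fixed number of \emph{known} colors has a constant-factor approximation.

\section{Broader Impact}
The guarantee is only as reliable as the probabilities supplied. Miscalibrated predictions or correlated errors can invalidate it. The constant $C$ is far too large to guide deployment, and we report no experiments.

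\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:exp}}
We reduce from the strongly NP-hard problem 3-Partition. Its input consists of polynomially bounded integers $a_1,\dots,a_{3k}\in(B/4,B/2)$ with sum $kB$, and it asks for a partition into $k$ sets of sum $B$.

Take $k$ sites at pairwise distance $1$. Each holds $M$ anchors that are red with probability $1/2-1/(8M)$. For each $j$, put an item at the first site that is red with probability $1/2+a_j/(8B)$. Set all bounds to $1/2$. A cluster with $M'$ anchors and item sum $B'$ is fair in expectation exactly when $B'/B=M'/M$.

A valid partition gives cost at most $(3k)^{1/z}$. Conversely, a fair clustering of cost less than $(M/B)^{1/z}$ has one center at each site, and $|M'-M|<M/B$ in each cluster. So $|B'-B|<1$, which means $B'=B$. Taking $M$ to be a sufficiently large polynomial gives the claimed gap. \qed

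\subsection{Proof of Lemma~\ref{lem:centers}}
Move each cluster of an optimal $\delta_0$-safe solution to the center of $S$ nearest to its own center. This only merges clusters, so the result is $\delta_0$-safe. A point $j$ with optimal center $o$ is now at distance at most $d(j,o)+d(o,S)\le2d(j,o)+d(j,S)$ from its center. The color-blind optimum is at most $\OPT(\delta_0)$, so Minkowski's inequality gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}
Fix a test $t$ of color $h$. Write $G,V,c,\theta$ for $G_t(A),V_t(A),c_t,\theta_t(s)$, and let $\mu=\sum_{j\in A}p_j^h$. Then $\eta\mu\le V\le\mu$ and $|G|=|\mu-cs|$. Let $Y$ be the color count minus $\mu$ for an upper test, and its negative for a lower test. The test fails exactly when $Y>G$.

By concavity, $\ln(1-p)\ge p\ln(\eta)/(1-\eta)\ge-p\ln(e/\eta)$ for $p\in[0,1-\eta]$. So color $h$ is absent from $A$ with probability at least $e^{-\mu\ln(e/\eta)}$. Since $l_h>0$, its absence fails the lower test. Hence
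\[
\eta\mu\ge\lambda/\kappa\ge72 .
\]

\emph{Case 1: $G\ge\mu/2$.} The first inequality follows from $V\le2G$. If $\theta=1/2$, then $\theta G\ge\mu/4\ge\Lambda$. Otherwise $\theta^2cs=\lambda/8$, and $cs\le\mu+G\le3G$ gives $\theta G\ge\lambda/(24\theta)\ge\Lambda$.

\emph{Case 2: $G<\mu/2$.} If $G<-\mu/2$, Chebyshev's inequality shows that the test is passed with probability at most $4/\mu<1/2$, a contradiction. So $\mu/2\le cs\le3\mu/2$. It follows that
\[
\theta^2V\le\frac{\lambda\mu}{8cs}\le\frac\lambda4,\qquad
\theta^2V\ge\eta\min\Big\{\frac\mu4,\frac\lambda{12}\Big\}\ge\frac\lambda{12\kappa}\ge6 .
\]
By \eqref{eq:mgf} and the Cauchy--Schwarz inequality,
\[
e^{\theta^2V/4}\le\E\,e^{\theta Y}\le e^{\theta G}+\sqrt{\E\,e^{2\theta Y}\cdot\Pr[Y>G]}
\le e^{\theta G}+e^{2\theta^2V-\lambda/2}\le e^{\theta G}+1 .
\]
Put $y=e^{\theta^2V/8}>2$. Then $e^{\theta G}\ge y^2-1\ge y$. Thus $\theta G\ge\theta^2V/8\ge\Lambda$, which gives both inequalities. \qed

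\subsection{Proof of Lemma~\ref{lem:round}}
Give point $j$ the nonnegative vector
\[
a_j=\big(1,\ (p_j^h)_{h},\ (p_j^h(1-p_j^h))_{h}\big),
\]
whose coordinates sum to at most $3$. Consider the LP of minimum-cost fractional assignments $Z$ supported on the support of $X$, with a \emph{row} for each coordinate of each equation $\sum_jZ_{ij}a_j=\sum_jX_{ij}a_j$, $i\in S$.

Repeatedly compute an optimal vertex and fix its integral variables. Suppose $N>0$ fractional variables remain. Every point with a fractional variable has at least two, so at most $N/2$ assignment equations involve them. Since the solution is a vertex, at least $N/2$ rows remain. The coefficients of the fractional variables in these rows sum to at most $3N$, so in some row they sum to at most $6$. Delete that row and continue.

The cost never increases, and each deleted row subsequently changes by at most $6$. The process ends after polynomially many steps with an integral assignment. Its sizes, expected counts and variances are all within $6$ of those of $X$, so each margin changes by at most $12$.

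If points have up to $\Delta$ colors, the coordinates of $a_j$ sum to at most $3\Delta$, and both error bounds are multiplied by $\Delta$. \qed

\end{document}
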